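# A Tight Square-Root Law for QoE Loss versus Debt in Slotted Bandwidth Sharing among Many Small Markovian Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Joseph gave an online policy for operators that share timeslots while streaming real-time video. It loses $O(1/V)$ in total Quality of Experience (QoE), where $V$ sets the size of the debts that may build up. We determine how the best guarantee of this kind depends on the size of the network. We assume independent aperiodic Markovian arrivals, whole timeslots, a fixed number of operators, a fixed feasibility margin, and bounded marginal quality and demand per client. Consider $N$ clients in $R$ regions, with arrival memory at most a known $t$. For all $V,W\ge t$, our policy keeps the mean debt of each client at $O(V)$ and of each operator pair at $O(W)$. Its expected QoE loss per period is $O\big(t(\sqrt{RN}/V+N/W)\big)$ over every horizon. For $V\ge t$ and $W\ge t\sqrt N$, no policy does better in the worst case, even with knowledge of future arrivals. The earlier policy can lose $N/(32V)$.

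## I. Introduction

This paper concerns wireless operators that deliver video packets under a deadline and lend timeslots to one another. In the model of George and Joseph [1], each client needs a given rate of packets at acceptable quality, and lending between two operators must nearly balance in the long run. Subject to these requirements, total perceived quality is to be maximized.

Theorem 1 of [1] treats strictly feasible requirements and independent Markov arrivals. It states that a debt-based policy meets the requirements and is within $O(1/V)$ of the optimum. A large $V$ has a cost, because debts grow in proportion to it. A client with debt $V$ has been through a stretch in which it received $V$ fewer good packets than it was promised. The quantity to minimize is therefore the QoE loss at a given debt.

The constant in $O(1/V)$ depends on the network. For the policy of [1], we show that it can be proportional to the number of clients, so that a larger cell brings no benefit to an individual client. We show that the square root of that number is both attainable and necessary.

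### A. Main Contributions

Our results use whole timeslots and assumptions (A1)–(A3) of Section III. Constants depend on the number of operators, the feasibility margin, and bounds on one client's marginal quality and demand. They do not otherwise depend on the network.

1. We give an online policy that meets the requirements almost surely. With $N_r$ clients in region $r$, a known bound $t$ on arrival memory, and $V,W\ge t$, its mean debts are $O(V)$ for every client and $O(W)$ for every operator pair. Over every horizon its loss is
$$O\Big(t\Big(\frac{\sum_r\sqrt{N_r}}{V}+\frac NW\Big)\Big)$$
(Theorem 1).
2. For equal regions, $V\ge t$ and $W\ge t\sqrt N$, we prove a worst-case lower bound that matches this in $N$, $R$, $t$, $V$ and $W$ simultaneously (Theorem 2).
3. We show that the policy of [1] can lose $N/(32V)$ (Proposition 1). The improvement, a factor of order $\sqrt{N/R}$, cannot come from a better analysis of that policy.

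### B. Organization of the paper

Section II reviews earlier work and Section III states the model. Section IV gives the policy and its guarantee, Section V the lower bounds, and Section VI the remaining limitations. Proofs are in the Appendix.

## II. Related Work

**On bandwidth sharing between operators:** The model comes from [1], which added perceived quality to the framework of [2]. A semi-static sharing policy is developed in [3]. We keep the per-period coordination of [1].

**On scheduling with debts:** Debt-based scheduling of real-time traffic is developed in [4], [5]. The drift-plus-penalty method [6] gives loss $O(1/V)$ with queues of order $V$. Its constant is a sum over queues and so grows at least linearly in $N$. Yu and Neely [7] add a proximal term to this method. Liu, Tan and Xu [8] minimize the full quadratic drift and obtain minimax queue lengths in a switch without a utility. Our quadratic penalty follows these two works, but it is not enough on its own (Section V-B).

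**On faster rates for a fixed network:** Under additional structure, such as a sharp dual optimum, polylogarithmic queues suffice for loss $O(1/V)$ [9], [10]. Li and Zhang [11] obtain horizon-independent regret against the hindsight optimum, for total budgets and an unknown Markov chain. The constants in these results depend on the instance. Our bounds are uniform over instances, including degenerate ones.

**On large systems:** Relaxing capacity constraints to hold on average typically gives policies with loss $O(\sqrt N)$; see, e.g., [12]. That loss does not shrink when more debt is allowed. For one region and $V=\sqrt N$, this order and $N/V$ are both $\sqrt N$, whereas our client term is $O(t)$. We know of no earlier bound of order $\sqrt N/V$.

**On the tools used here:** Dividing real-time jobs into mandatory and optional ones appears in Ramanathan [13]. We make the division by ordered pivotal sampling [14]; see [15] for online rounding of this kind. Lemma 1 uses the tensorization of maximal correlation [16]. Lemma 3 is a proximity argument in the style of Eisenbrand and Weismantel [17]. Theorem 2 uses the square-root fluctuation at a degenerate optimum, as in [18]. We prove each of these facts in the form needed. The main new step is Lemma 4.

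## III. System Model

| Notation | Description |
|---|---|
| $m$, $R$, $T$ | Numbers of operators, regions, and timeslots per operator, region and period |
| $\mathcal N_r^i$, $\mathcal N_r$ | Clients of operator $i$ in region $r$; all clients in region $r$ |
| $N_r$, $N$, $\Gamma$ | Size of $\mathcal N_r$ (at least 1); $\sum_rN_r$; $\sum_r\sqrt{N_r}\le\sqrt{RN}$ |
| $A_n(k)$, $\alpha_n$ | Arrival indicator of client $n$ in period $k\ge0$; its mean |
| $\tau_n(k)$ | Timeslots allotted to client $n$ |
| $S_r^{j\to i}(k)$ | Timeslots of operator $j$ given to operator $i$ in region $r$ |
| $\operatorname{av}_K[x]$ | $\frac1K\sum_{k<K}E\,x(k)$ |

**Packet arrivals:** Client $n$ is *present* in period $k$ if $A_n(k)=1$.

**(A1)** The $\{0,1\}$-valued processes $A_n$ are independent and stationary. For some $t\ge1$ and all $n$, $k$ and $j\ge1$,
$$\big|P\big(A_n(k+j)=1\mid A_n(l),\,l\le k\big)-\alpha_n\big|\le2e^{-j/t}.$$

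Any function of a stationary, finite, irreducible, aperiodic Markov chain satisfies this bound for some $t$. Among irreducible chains on $\{0,1\}$, only strict alternation is excluded.

**Quality of Experience:** The quality $Q_n(\tau)$ is nondecreasing and concave on $\{0,\dots,mT\}$. After subtracting constants, $Q_n(0)=0$. Let $\Delta\ge\max_nQ_n(1)$. The QoE of region $r$ in a period is $U_r=\sum_{n\in\mathcal N_r}Q_n(\tau_n)$, and $U=\sum_rU_r$.

**Timely delivery requirement:** Let $\theta_n\ge1$ be the least number of timeslots that gives acceptable quality, and let $b_n=\mathbf 1\{\tau_n\ge\theta_n\}$. For every $\xi>0$ we require
$$P\Big(\frac1K\sum_{k<K}b_n(k)\ge q_n-\xi\Big)\to1.\tag{1}$$
The requirement is given to the policy as the fraction $\rho_n=q_n/\alpha_n$ of packets, for example $0.95$. The *quality debt* is
$$\delta_n(0)=0,\qquad\delta_n(k+1)=\big(\delta_n(k)+\rho_nA_n(k)-b_n(k)\big)^+ .$$
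This is the debt of [1], with the amount added at each arrival read as $\rho_n$.

### A. Bandwidth Sharing Model

All $\tau_n$ and $S_r^{j\to i}$ are nonnegative integers, absent clients get no timeslots, and
$$\sum_{n\in\mathcal N_r^i}\tau_n\le\sum_jS_r^{j\to i},\qquad\sum_iS_r^{j\to i}=T.\tag{2}$$
The equality loses nothing, since timeslots that are not lent can be counted in $S_r^{j\to j}$.

For $i<j$, put $F_r^{ij}=S_r^{j\to i}-S_r^{i\to j}$, and let $F=\sum_rF_r$. Given sharing bounds $\zeta^{(i,j)}\ge0$, for every $\xi>0$ we require
$$P\Big(\frac1K\Big|\sum_{k<K}F^{ij}(k)\Big|\le\zeta^{(i,j)}+\xi\Big)\to1.\tag{3}$$
In each period a policy may write off an amount $\nu(k)\in\mathcal Z=\{\nu:|\nu^{ij}|\le\zeta^{(i,j)}\}$. Its *sharing debt* is the signed balance
$$\sigma(0)=0,\qquad\sigma(k+1)=\sigma(k)+F(k)-\nu(k).$$
This balance replaces the two one-sided debts that [1] keeps for each pair. Writing off greedily keeps $|\sigma^{ij}|$ at most the larger of those two, so our lower bound applies to them as well.

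### B. Asymptotically Optimal Policy

The pair $(q,\zeta)$ is *feasible* if some policy satisfies (1)–(3). Let $U^{\rm opt}$ be the supremum of $\limsup_K\operatorname{av}_K[U]$ over such policies. The next assumption quantifies the strict feasibility of [1].

**(A2)** For some $s\in(0,1)$, every $q_n\ge s$, and $(q/\kappa,\kappa\zeta)$ is feasible for some $\kappa\in(0,1-s]$.

The last assumption limits one client's demand. Let $\tau_n[p]$ be the smallest maximizer of $Q_n(\tau)-p\tau$.

**(A3)** There is an integer $L\ge\max_n\theta_n$ with the following property. Whenever $p>0$ and $\sum_{n\in\mathcal N_r^i}\alpha_n\tau_n[p]\le mT$, all maximizers of $Q_n(\tau)-p\tau$ for $n\in\mathcal N_r^i$ are at most $L$.

Every system satisfying (A2) satisfies (A3) with $L=mT$. In two common cases $L$ does not grow with the network.

- Each video has a top bit rate, so that $Q_n$ is constant beyond $L$.
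- Quality is logarithmic, as in the simulations of [1]: $Q_n(\tau)=a\ln(1+\gamma_n\tau)$ with $\gamma_n\ge\gamma$. The real maximizer is $a/p-1/\gamma_n$, clipped to $[0,mT]$, so integer maximizers of two clients differ by at most $1/\gamma+2$. At the prices in (A3), they are therefore at most $mT/(s|\mathcal N_r^i|)+1/\gamma+2$. Thus $L$ is bounded when the thresholds, $1/\gamma$ and the timeslots per client are bounded.

## IV. Online Joint Allocation and Sharing Policy

The policy marks an evenly spread fraction $\rho_n$ of each client's packets. It pays a small penalty for every departure from these marks, and it counts only the departures.

Let $M_n(k)=1$ if client $n$ has a marked packet in period $k$, and $M_n(k)=0$ otherwise. The policy chooses a *credit* $c_n\in\{0,1\}$ with $c_n\le b_n$, so it may leave an acceptable delivery uncounted. The parameters are $V,W>0$ and $\beta\ge1$.

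---

**Marked Allocation and Sharing Policy**

Start from $Z_n(0)=0$ and $\sigma(0)=0$. In period $k$:

1. *Mark.* Suppose a present client $n$ has had $a$ earlier packets, of which $\lfloor a\rho_n\rfloor+e$ were marked. Let $\varphi$ be the fractional part of $a\rho_n$. Using a fresh coin, mark the new packet with probability
$$\frac{(1-e)\rho_n}{1-\varphi}\quad\text{if }\varphi+\rho_n<1,\qquad\quad1-\frac{e(1-\rho_n)}{\varphi}\quad\text{otherwise.}$$
2. *Allocate.* Write $g=M(k)-c$ and $D=F-\nu$. Choose admissible $(\tau,S,c,\nu)$, with a fixed rule for ties, to maximize
$$U-\frac{\langle Z(k),g\rangle+\beta\|g\|^2}{V}-\frac{\langle\sigma(k),D\rangle+\beta\|D\|^2}{W}.\tag{4}$$
3. *Update.* Set $Z(k+1)=Z(k)+g$ and $\sigma(k+1)=\sigma(k)+D$.

---

For fixed $m$, step 2 takes time polynomial in $N$, $R$ and $T$. One tabulates each operator's best use of each timeslot budget, enumerates the matrices $S_r$, and runs a dynamic program over regions on the running total of $F_r$.

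### A. Optimality

**Theorem 1.** *Assume whole timeslots and (A1)–(A3). Put $B=\beta+t^2/\beta$ and $\chi=1+B/V+B/W$. There is a constant $C$, depending only on $(m,L,\Delta,s)$, such that the policy has the following properties.*

*(a) It satisfies (1)–(3). Moreover, almost surely, $\liminf_K\frac1K\sum_{k<K}b_n(k)\ge q_n$ and $\limsup_K\frac1K|\sum_{k<K}F^{ij}(k)|\le\zeta^{(i,j)}$.*

*(b) For every $K\ge1$,*
$$\operatorname{av}_K[U]\ge U^{\rm opt}-CB\Big(\frac\Gamma V+\frac NW\Big).$$

*(c) For every $K\ge1$ and every client $n$,*
$$\operatorname{av}_K[\delta_n]\le C\chi V,\qquad\operatorname{av}_K\big[\|\sigma\|_\infty\big]\le C\chi W.$$

For $\beta=t$ and $V,W\ge t$, we have $B=2t$ and $\chi\le5$. If $t$ is unknown, the choice $\beta=1$ gives the same statements with $t^2$ in place of $t$. Taking $W=V$ recovers the $O(1/V)$ guarantee of [1] for any fixed system satisfying our assumptions.

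With equal regions, take $\beta=t\le V$ and $W=V\sqrt{N/R}$. The loss *per client* is then $O\big(t/(V\sqrt{N/R})\big)$, which vanishes as the regions grow while each client's mean debt stays bounded.

## V. Performance Evaluation

We evaluate the policy against worst-case lower bounds.

### A. Limits on all policies

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $R\ge1$, $T\ge4$, $N=4RT$, $t\ge1$, $V\ge t$ and $W\ge t\sqrt N$. There is a system with $4T$ clients per region, satisfying (A1)–(A3) with $(m,L,\Delta,s)=(2,1,2,\frac1{16})$, in which every policy with*
$$\limsup_K\operatorname{av}_K[\delta_n]\le V\ \text{ for all }n,\qquad\limsup_K\operatorname{av}_K[|\sigma|]\le W$$
*has*
$$\limsup_K\operatorname{av}_K[U]\le U^{\rm opt}-c_0\,t\Big(\frac\Gamma V+\frac NW\Big).$$
*This includes policies that know all future arrivals.*

### B. The earlier policy

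When its sharing debts are zero, the policy of [1] maximizes $VU+\sum_n\delta_nb_n$.

**Proposition 1.** *Let $V,R\ge1$ be integers and let $T$ be even. There is a system with $2T$ clients per region, satisfying (A1)–(A3) with $(m,L,\Delta,s,t)=(2,2,4,\frac12,1)$, on which the policy of [1] has long-run loss at least $N/(32V)$. The debts of half of the clients eventually stay at or above $V$.*

In this example $\rho_n=\frac12$, so $(\rho_n-b_n)^2$ does not depend on the decision. Keeping the second-order term of the drift of $\sum_n\delta_n^2$ would therefore not remove the loss.

## VI. Conclusion

Under (A1)–(A3), with $(m,L,\Delta,s)$ fixed, the worst-case QoE loss has order $t(\Gamma/V+N/W)$ in the range covered by Theorem 2. An online policy that knows $t$ attains it.

The proof uses whole timeslots in Lemmas 3 and 4, and we do not establish the law for arbitrarily divisible ones. Debts are bounded in time-averaged expectation, not on every sample path. We have not optimized the dependence on $(m,L,\Delta,s)$.

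## Appendix

Lemmas 1–4 construct a stationary comparison policy that seldom departs from the marks. Lemma 5 compares our policy with it, and Lemma 6 bounds the debts. The main proofs follow.

### A. Notation and simplifications

The constant $C$ depends only on $(m,L,\Delta,s)$ and may change from line to line. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_{L^2}^2=E\|x\|^2$. Since $g_n\in\{0,\pm1\}$, we have $\|g\|^2=\|g\|_1$.

Let $\omega_n(k)=(A_n(k),M_n(k))$. These processes are independent across clients. Let $\mathcal F_k$ be generated by $\omega(0),\dots,\omega(k)$. The policy's decision in period $k$ is $\mathcal F_k$-measurable.

Put $H=2L^3$. We use the following fact twice.

**(P)** Two lists, each with at least $L^2$ entries from $\{1,\dots,L\}$, have nonempty sublists with a common sum of at most $L^2$.

Indeed, one list contains $L$ copies of some $a$ and the other contains $L$ copies of some $a'$. Take $a'$ copies of $a$ and $a$ copies of $a'$.

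### B. Intermediate results

**Lemma 1 (marks).** *The marking rule is well defined. In every period, $\omega_n(k)$ equals $(0,0)$, $(1,0)$ and $(1,1)$ with probabilities $1-\alpha_n$, $\alpha_n-q_n$ and $q_n$. The sum of $\rho_nA_n-M_n$ over any interval has absolute value at most $2$. There are numbers $\varrho(j)\ge0$ with $t':=\sum_{j\ge1}\varrho(j)\le Ct$ such that*
$$\big\|E[\psi(\omega(k))\mid\mathcal F_l]\big\|_{L^2}\le\varrho(k-l)\,\|\psi(\omega(k))\|_{L^2}\tag{5}$$
*for all $l<k$ and all vector-valued $\psi$ of mean zero.*

*Proof.* Fix a client and drop its index. By (A2), $\alpha\ge q/\kappa$, so $\alpha\ge s$ and $s\le\rho\le1-s$.

If $\varphi+\rho<1$, the next value of $e$ is $e'=e+M$, and $M=0$ when $e=1$. Otherwise $e'=e+M-1$, and $M=1$ when $e=0$. So $e$ stays in $\{0,1\}$, and the marking probabilities lie in $[0,1]$. The number of marks minus $a\rho$ equals $e-\varphi\in[-1,1]$, which gives the interval bound.

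Put $x=\rho/(1-\varphi)$ in the first case and $x=(1-\rho)/\varphi$ in the second. Then $s\le x\le1$, and substitution gives
$$P(M=1\mid e)=\rho-x(e-\varphi),\qquad E[e'-\varphi'\mid e]=(1-x)(e-\varphi),$$
where $\varphi'$ is the next fractional part. Initially $e=\varphi=0$. Hence, given all arrivals, each packet is marked with probability $\rho$. This gives the law of $\omega_n(k)$.

Now condition on all arrivals and on the marks up to period $l$. A packet in period $k$ is then marked with probability within $(1-s)^J$ of $\rho$, where $J$ counts the arrivals strictly between $l$ and $k$.

Let $\mathcal G$ be the client's history up to $l$, and let $j_0=\lceil t\ln(4/s)\rceil$. By (A1), the client is present with conditional probability at least $s/2$ given its arrivals up to $j_0$ periods earlier. Past marks give no further information about arrivals. Therefore
$$E[(1-s)^J\mid\mathcal G]\le(1-s^2/2)^{\lfloor(k-l-1)/j_0\rfloor}.$$
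Together with (A1), this shows that the conditional law $P_{\mathcal G}$ of $\omega_n(k)$ is within $\Phi(k-l)$ of its law $P$ in $\ell_1$, where $\Phi(j)=Ce^{-j/(Ct)}$.

For a centered function $f$ of $\omega_n(k)$, Cauchy–Schwarz gives
$$E[f\mid\mathcal G]^2\le\Phi(k-l)\sum_\omega\big(P_{\mathcal G}(\omega)+P(\omega)\big)f(\omega)^2 .$$
Taking expectations proves (5) for one client, with $\varrho=\min(1,\sqrt{2\Phi})$. These numbers sum to at most $Ct$.

By independence, the conditional expectation operator for all clients is the tensor product of the one-client operators. Each factor fixes constants and maps centered functions to centered functions with norm at most $\varrho\le1$. The product thus has norm at most $\varrho$ on the orthogonal complement of the constants. Apply this to each coordinate of $\psi$. ∎

A *rule* for region $r$ is a randomized map from $(\omega_n)_{n\in\mathcal N_r}$ to an admissible $(\tau,S_r,c)$. Its *means* are $u_r=EU_r$, $\bar g_r=Eg_r$ and $f_r=EF_r$, under the law in Lemma 1. Here $g_r$ is the part of $g$ in region $r$.

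**Lemma 2 (stationary rules).** *There are two families of rules, each with $\sum_rf_r\in\mathcal Z$. The first has $\bar g=0$ and $\sum_ru_r\ge U^{\rm opt}$. The second has $\bar g_n=-s^2$ for every $n$. Also, $\alpha_n-q_n\ge s^2$ and $sN_r\le mT$.*

*Proof.* Take a policy satisfying (1)–(3), and average the law of $(A(k),\tau(k),S(k))$ over $k<K$. These laws live on a finite set. Pass to a convergent subsequence along which $\operatorname{av}_K[U]$ tends to its upper limit. The limit has the stationary arrival marginal, $Eb_n\ge q_n$ and $EF\in\mathcal Z$. The laws with these properties form a compact set, so one of them has $EU\ge U^{\rm opt}$.

Let each region draw its action from the conditional law given its own arrivals, ignoring the marks. This preserves all means. Credit each acceptable delivery with probability $q_n/Eb_n$. This is the first family.

For the second family, start from $(q/\kappa,\kappa\zeta)$ and use $q_n/\kappa\ge q_n+s^2$. The last two claims follow from $b_n\le A_n$ and $\sum_{n\in\mathcal N_r}b_n\le mT$. ∎

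The next lemma concerns one region and one period. Write $n\in i$ for the present clients of operator $i$. Let $\mathcal S$ be the set of nonnegative matrices with $\sum_iS^{j\to i}=T$ for all $j$. Given functions $\phi_n$ and a linear function $\phi_0$, consider
$$\max\ \sum_n\phi_n(\tau_n)+\phi_0(S)\quad\text{subject to}\quad\sum_{n\in i}\tau_n+z_i=\sum_jS^{j\to i}\ \text{ for all }i,\tag{6}$$
over nonnegative integers $\tau,z$ and integer $S\in\mathcal S$.

**Lemma 3 (proximity).** *Suppose that prices $p_i\ge0$ and a nonnegative integer point $(y,S^\circ,z^\circ)$ satisfy the following.*

- *For $n\in i$, $y_n\le L$ maximizes $\phi_n(\tau)-p_i\tau$, and this function is nonincreasing for $\tau\ge L$.*
- *$S^\circ$ maximizes $\phi_0(S)+\sum_{i,j}p_iS^{j\to i}$ over $\mathcal S$.*
- *$p_iz_i^\circ=0$ for all $i$.*

*Put $d_i=\sum_{n\in i}y_n+z_i^\circ-\sum_jS^{\circ,j\to i}$. Then (6) has an optimal solution with*
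$$\|\tau-y\|_1+\|S-S^\circ\|_1\le2m\big(\|d\|_1+m^2H\big).$$

*Proof.* Take an optimal $(\tau,S,z)$ nearest to $(y,S^\circ,z^\circ)$ in $\ell_1$. Define *reversals* as follows.

- A client with $y_n\ne\tau_n\le L$ has one reversal, which resets $\tau_n$ to $y_n$.
- A client with $\tau_n>L$ has $\tau_n-L$ reversals, each removing one timeslot.
- The variable $z_i$ has $|z_i-z_i^\circ|$ reversals, each a unit step toward $z_i^\circ$.
- For each owner $j$, pair the units of $(S^\circ-S)^+$ in its row with those of $(S-S^\circ)^+$. Each pair is a timeslot that $S^\circ$ gives to some $i'$ and $S$ gives to some $i$. Draw an arc $i'\to i$. Its reversal returns the timeslot to $i'$.

On feasible points, the objective of (6) equals
$$\sum_i\sum_{n\in i}\big(\phi_n(\tau_n)-p_i\tau_n\big)+\phi_0(S)+\sum_{i,j}p_iS^{j\to i}-\sum_ip_iz_i .$$
By the hypotheses, no set of reversals decreases this expression. For arcs, this holds because $S^\circ$ uses only best destinations for each owner. Every nonempty set of reversals reduces the distance to $(y,S^\circ,z^\circ)$. Hence no nonempty set of reversals preserves the constraints of (6). In particular, the arcs contain no directed cycle.

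Let $x_i^+$ and $x_i^-$ be the total positive and negative parts of the numbers $\tau_n-y_n$ $(n\in i)$ and $z_i-z_i^\circ$. At node $i$, in-degree minus out-degree equals $x_i^+-x_i^-+d_i$. So the arcs carry a flow with supplies $x_i^-+d_i^-$ and demands $x_i^++d_i^+$. Split it into unit paths from supply units to demand units, allowing paths of length zero. At most $\|d\|_1$ paths use a unit of $d$.

Suppose that $H$ of the other paths run from $i'$ to $i$, possibly with $i'=i$. Then $x_i^+\ge H$ and $x_{i'}^-\ge H$. Each client or slack variable deviates by at most $2L$ times its number of reversals. So there are at least $L^2$ decreasing reversals at $i$ and at least $L^2$ increasing reversals at $i'$, all of size at most $L$. By (P), we can choose some of each with a common total $a\le L^2$. Applying them and reversing $a$ of the paths preserves the constraints, a contradiction.

There are thus at most $\|d\|_1+m^2H$ paths. Each contributes at most $2$ to $\|\tau-y\|_1$ and at most $2(m-1)$ to $\|S-S^\circ\|_1$. ∎

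The next lemma charges a rule for each departure from the marks. After the rule is suitably replaced, the charge is of order $\sqrt{N_r}$. There is no additive rounding error, which is why the loss in Theorem 1 tends to zero with $1/V$ and $1/W$.

**Lemma 4 (rules that follow the marks).** *Let a rule for region $r$ have means $(u,\bar g,f)$, and let $\varepsilon,\varepsilon'>0$. Some rule with the same $\bar g$ and $f$ satisfies*
$$E\big[U_r-\varepsilon\|g_r\|_1-\varepsilon'\|F_r-f\|^2\big]\ge u-\varepsilon\|\bar g\|_1-C\big(\varepsilon\sqrt{N_r}+\varepsilon'N_r\big).\tag{7}$$

*Proof.* Drop the subscript $r$ from $U$, $g$, $F$ and $S$. Maximizing the left side of (7) over rules with means $\bar g$ and $f$ is a feasible, bounded, finite linear program. By duality, its value is the minimum over vectors $\lambda,\eta$ of $E\max J$. The maximum is over admissible actions, and
$$J=U-\varepsilon\|g\|_1-\varepsilon'\|F-f\|^2-\langle\lambda,g-\bar g\rangle-\langle\eta,F-f\rangle .$$
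Fix $\lambda$ and $\eta$. We show that $E\max J$ is at least the right side of (7).

*Step 1: a relaxation.* Let each client independently draw a pair $(y_n,c_n^\circ)$ from a distribution depending on $\omega_n$. We require $0\le y_n\le mTA_n$ and $c_n^\circ\le\mathbf 1\{y_n\ge\theta_n\}$. Choose these distributions and a deterministic real matrix $\bar S\in\mathcal S$ to maximize $EJ$, subject only to
$$\bar z_i:=\sum_j\bar S^{j\to i}-\sum_{n\in\mathcal N_r^i}Ey_n\ge0\quad\text{for all }i.$$
This maximizes a differentiable concave function over a nonempty polytope. Let $\bar F$ be the net sharing of $\bar S$, and put $\eta'=\eta+2\varepsilon'(\bar F-f)$. The optimality conditions give prices $p_i\ge0$ such that:

- $p_i\bar z_i=0$;
- $\bar S$ maximizes $-\langle\eta',F\rangle+\sum_{i,j}p_iS^{j\to i}$ over $\mathcal S$;
- for a present client of operator $i$, almost surely $(y_n,c_n^\circ)$ maximizes
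$$Q_n(\tau)-p_i\tau+\big(\lambda_n+\varepsilon(2M_n-1)\big)c.$$

If $p_i=0$, replace $y_n$ by its smallest optimal value given $c_n^\circ$. The three conditions still hold.

For a present client, concavity shows that $y_n$ either maximizes $Q_n(\tau)-p_i\tau$, or equals $\theta_n$ and exceeds all maximizers. Thus $y_n\ge\tau_n[p_i]$, and so $\sum_{n\in\mathcal N_r^i}\alpha_n\tau_n[p_i]\le mT$. If $p_i>0$, (A3) gives $y_n\le L$ and $\tau_n[p_i]\le L$. The same holds if $p_i=0$, because $\tau_n[0]$ is the unique maximizer at all small positive prices. In both cases $Q_n(\tau)-p_i\tau$ is nonincreasing for $\tau\ge L$.

*Step 2: moving the charge into the multipliers.* The cost of a credit to client $n$ is
$$\pi_n=\max_\tau\big(Q_n(\tau)-p_i\tau\big)-\max_{\tau\ge\theta_n}\big(Q_n(\tau)-p_i\tau\big).$$
Let $\lambda_n'$ be the point of $[\lambda_n-\varepsilon,\lambda_n+\varepsilon]$ nearest to $\pi_n$. Consider a present client. If $c_n^\circ=1$, then $\lambda_n+\varepsilon\ge\pi_n$, so $\lambda_n'\ge\pi_n$. If $c_n^\circ=0$, then $\lambda_n-\varepsilon\le\pi_n$, so $\lambda_n'\le\pi_n$. Hence
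$$(y_n,c_n^\circ)\ \text{ also maximizes }\ Q_n(\tau)-p_i\tau+\lambda_n'c.\tag{8}$$
Put $g_n^\circ=M_n-c_n^\circ$. If $g_n^\circ=1$, then $\lambda_n+\varepsilon\le\pi_n$, so $\lambda_n'=\lambda_n+\varepsilon$. If $g_n^\circ=-1$, then $\lambda_n-\varepsilon\ge\pi_n$, so $\lambda_n'=\lambda_n-\varepsilon$. Therefore $(\lambda_n'-\lambda_n)g_n-\varepsilon|g_n|$ vanishes at $g_n=g_n^\circ$. It is always at least $-2\varepsilon$.

Define $J'=U-\langle\lambda',g-\bar g\rangle-\langle\eta',F-f\rangle$. We have the identity
$$\langle\eta'-\eta,F-f\rangle-\varepsilon'\|F-f\|^2=\varepsilon'\|\bar F-f\|^2-\varepsilon'\|F-\bar F\|^2 .$$
So every action satisfies
$$J\ge J'-\varepsilon\|\bar g\|_1-2\varepsilon\,\#\{n:c_n\ne c_n^\circ\}-\varepsilon'\|F-\bar F\|^2.\tag{9}$$
The vectors $\lambda'$ and $\eta'$ are deterministic. The given rule therefore has $EJ'=u$, and so $E\max J'\ge u$.

*Step 3: a nearby maximizer of $J'$.* After optimizing the credits and dropping constants, maximizing $J'$ is problem (6) with
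$$\phi_n(\tau)=Q_n(\tau)+(\lambda_n')^+\mathbf 1\{\tau\ge\theta_n\},\qquad\phi_0(S)=-\langle\eta',F\rangle .$$
Round each entry of $\bar S$ up or down, keeping the row sums, to get $S^\circ$. Its support lies in that of $\bar S$, so it maximizes the same linear function. Put $z_i^\circ=\lfloor\bar z_i\rfloor$. By Step 1 and (8), Lemma 3 applies, with
$$|d_i|\le\Big|\sum_{n\in\mathcal N_r^i}(y_n-Ey_n)\Big|+m+1.$$
The $y_n$ are independent and lie in $[0,L]$, so $E\|d\|_1^2\le CN_r$.

Take the maximizer given by Lemma 3. By (8), we may set $c_n=c_n^\circ$ wherever $\tau_n=y_n$. Since timeslots are whole, $\#\{n:c_n\ne c_n^\circ\}\le\|\tau-y\|_1$, and this has expectation at most $C\sqrt{N_r}$. Also $\|F-\bar F\|\le\|S-S^\circ\|_1+m^2$, so $E\|F-\bar F\|^2\le CN_r$. Substituting this action in (9) and taking expectations completes the proof. ∎

Let $X(k)=\big(Z(k)/\sqrt V,\ \sigma(k)/\sqrt W\big)$.

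**Lemma 5 (drift).** *For any family of rules with $\sum_rf_r\in\mathcal Z$, and every $K\ge1$,*
$$\operatorname{av}_K[U]+\frac{\operatorname{av}_K[\langle Z,\bar g\rangle]}V\ge\sum_ru_r-CB\Big(\frac{\Gamma+\|\bar g\|_1}V+\frac NW\Big)+\frac{E\|X(K)\|^2}{2K}.$$

*Proof.* Put $B'=\beta+t'^2/(2\beta)\le CB$. Replace each rule by the one from Lemma 4, with $\varepsilon=B'/V$ and $\varepsilon'=B'/W$. In each period, draw a comparison action from these rules with fresh independent coins, and give it the write-off $\sum_rf_r$. Denote its quantities by tildes.

Write $h=(g/\sqrt V,D/\sqrt W)$, so that $X(k)=\sum_{l<k}h(l)$. The regions are independent, so
$$E\|\tilde h\|^2=\sum_rE\big[\|\tilde g_r\|_1/V+\|\tilde F_r-f_r\|^2/W\big].\tag{10}$$
Since the policy maximizes (4),
$$U(k)-\langle X(k),h(k)\rangle-\beta\|h(k)\|^2\ge\tilde U(k)-\langle X(k),\tilde h(k)\rangle-\beta\|\tilde h(k)\|^2.\tag{11}$$
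On the left,
$$\sum_{k<K}\langle X(k),h(k)\rangle=\tfrac12\|X(K)\|^2-\tfrac12\sum_{k<K}\|h(k)\|^2 .$$
On the right, let $\bar h=E\tilde h=(\bar g/\sqrt V,0)$. Apply (5) to $\psi(\omega)=E[\tilde h\mid\omega]-\bar h$. This gives
$$\begin{aligned}\sum_{k<K}E\langle X(k),\tilde h(k)-\bar h\rangle&\le\sum_{l<k<K}\varrho(k-l)\,\|h(l)\|_{L^2}\|\tilde h\|_{L^2}\\&\le\frac\beta2\sum_{l<K}E\|h(l)\|^2+\frac{Kt'^2}{2\beta}E\|\tilde h\|^2 .\end{aligned}$$
Sum (11) over $k<K$ and take expectations. The terms $E\|h(k)\|^2$ appear on the right with coefficient $\beta-\frac12-\frac\beta2\ge0$, so they can be dropped. What remains is
$$\operatorname{av}_K[U]+\operatorname{av}_K[\langle X,\bar h\rangle]\ge E\tilde U-B'E\|\tilde h\|^2+\frac{E\|X(K)\|^2}{2K}.$$
Now use (10) and (7). ∎

**Lemma 6 (debts).** *We have $Z_n(k)\ge0$ for all $n$ and $k$. For every $K\ge1$, $\operatorname{av}_K[Z_n]\le C\chi V$ and $\operatorname{av}_K[\|\sigma\|_\infty]\le C\chi W$.*

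*Proof.* Changing $c_n$ from $0$ to $1$ raises (4) by the *weight*
$$w_n=\big(Z_n+\beta(2M_n-1)\big)/V.$$
Credited clients therefore have $w_n\ge0$. The counter $Z_n$ falls only when an unmarked packet is credited, which requires $Z_n\ge\beta\ge1$. So $Z_n\ge0$.

*Step 1: the whole network.* Apply Lemma 5 to the second family of Lemma 2. Since $0\le U\le\Delta mRT$ and $\Gamma\le N\le mRT/s$, we get $\operatorname{av}_K[\sum_nZ_n]\le C\chi VRT$. Hence
$$\operatorname{av}_K\Big[\sum_nw_n^+\Big]\le C\chi RT.\tag{12}$$

*Step 2: sharing.* Put $\mu(k)=(\sigma(k)+2\beta D(k))/W$. With $\nu$ fixed, changing $F$ by a vector $v$ changes the last term of (4) by $-\langle\mu,v\rangle-\beta\|v\|^2/W$. Reassigning $a$ timeslots has $\|v\|_1\le2a$ and lowers $U$ by at most $a\Delta$.

Call $\theta_n$ of the timeslots of each credited client *essential*. Consider the following change to one timeslot. Take it from its client, if it has one, and cancel that client's credit if the timeslot is essential. Then give it, unused, to the operator that minimizes $\langle\mu,F\rangle$. This change cannot raise (4).

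Sum the resulting inequalities over all $mRT$ timeslots. The best destination of each owner contributes at most $0$ per timeslot to $\langle\mu,F\rangle$, and for some owner it contributes $-\|\mu\|_\infty$. So
$$\langle\mu,F\rangle+RT\|\mu\|_\infty\le mRT\,(\Delta+4\beta/W)+L\sum_nw_n^+ .$$
Optimality of $\nu$ and $0\in\mathcal Z$ give $\langle\mu,\nu\rangle\ge0$. Therefore
$$W\sum_{k<K}\langle\mu,F\rangle\ge W\sum_{k<K}\langle\mu,D\rangle=\tfrac12\|\sigma(K)\|^2+\big(2\beta-\tfrac12\big)\sum_{k<K}\|D\|^2\ge0 .$$
With (12), this gives $\operatorname{av}_K[\|\mu\|_\infty]\le C\chi$. Finally,
$$\sigma(k+1)=\Big(1-\frac1{2\beta}\Big)\sigma(k)+\frac{W}{2\beta}\,\mu(k).$$
So $\sum_{k<K}\|\sigma(k)\|_\infty\le W\sum_{k<K}\|\mu(k)\|_\infty$, which proves the bound on $\sigma$.

*Step 3: one region.* Put $\Pi=\Delta+2\|\mu\|_\infty+4H\beta/W$, so that $\operatorname{av}_K[\Pi]\le C\chi$. By the estimates at the start of Step 2 and optimality, a reassignment of $a\le H$ timeslots raises the total credited weight by at most $a\Pi$.

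Let $\tilde c$ be any admissible credit vector for region $r$. We claim that
$$\sum_{n\in\mathcal N_r}w_n(\tilde c_n-c_n)\le mT\,\Pi.\tag{13}$$
Form two lists. The first holds the clients with $c_n>\tilde c_n$, with sizes $\theta_n$, and all nonessential timeslots of the region, with size $1$. The second holds the clients with $\tilde c_n>c_n$, with sizes $\theta_n$, and $mT-\sum_n\theta_n\tilde c_n$ dummies of size $1$. Both lists have total size $mT-\sum_n\theta_nc_n\tilde c_n$.

While the common total exceeds $H$, use (P) to remove a pair of sublists of equal size. This splits the lists into pairs of sublists with equal sizes at most $H$. For one such pair, cancel the credits in the first sublist, give its timeslots to the clients in the second, and credit those clients. This is admissible, since any timeslot of the region can be given to any operator. Summing the bound $a\Pi$ over the pairs proves (13).

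We need two more facts. Expanding $Z_n(K)^2$ gives the first inequality below. Writing $Z_n(k)=\sum_{l<k}g_n(l)$ and using (5) gives the second, for any $\psi$ with $|\psi|\le1$:
$$\operatorname{av}_K[Z_ng_n]\ge-\tfrac12,\qquad E\big[Z_n(k)\psi(\omega(k))\big]\le EZ_n(k)\,E\psi+t'.\tag{14}$$

Draw $\tilde c(k)$ from the second family of Lemma 2, and put $\tilde g=M-\tilde c$. By (13),
$$\sum_{n\in\mathcal N_r}Z_ng_n\le\sum_{n\in\mathcal N_r}Z_n\tilde g_n+VmT\,\Pi+\beta N_r .$$
Apply (14) with $\psi=E[\tilde g_n\mid\omega]$, whose mean is $-s^2$. Since $t'\le CB$ and $N_r\le mT/s$,
$$s^2\operatorname{av}_K\Big[\sum_{n\in\mathcal N_r}Z_n\Big]\le VmT\operatorname{av}_K[\Pi]+\big(\beta+t'+\tfrac12\big)N_r\le C\chi VT.\tag{15}$$

*Step 4: one client.* Suppose $n\in\mathcal N_r$ is present and not credited. Give it $\theta_n$ timeslots chosen uniformly from the region, credit it, and cancel the credit of every client that loses an essential timeslot. Each credited client is affected with probability at most $L^2/(mT)$. Averaging over the choice gives
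$$w_n\le G_r:=L\Pi+\frac{L^2}{mT}\sum_{n'\in\mathcal N_r}w_{n'}^+ .$$
So $Z_n(A_n-c_n)\le VG_r+\beta$ in every period. By (15), $\operatorname{av}_K[G_r]\le C\chi$.

Write $g_n=(M_n-A_n)+(A_n-c_n)$. The first part has mean $q_n-\alpha_n\le-s^2$. By (14),
$$s^2\operatorname{av}_K[Z_n]\le\tfrac12+t'+\beta+V\operatorname{av}_K[G_r]\le C\chi V.\qquad∎$$

### C. Proof of Theorem 1

Lemma 5, applied to the first family of Lemma 2, gives (b).

Since $U$ is bounded, the same inequality gives $E\|X(K)\|^2=O(K)$ for the fixed system. By Chebyshev's inequality and the Borel–Cantelli lemma, $X(j^2)/j^2\to0$ almost surely. The increments of $X$ are bounded, so $X(K)/K\to0$ almost surely. By (A1), the same argument gives $\frac1K\sum_{k<K}A_n(k)\to\alpha_n$ almost surely. Part (a) now follows from
$$\sum_{k<K}b_n(k)\ge\rho_n\sum_{k<K}A_n(k)-2-Z_n(K),\qquad\sum_{k<K}F(k)=\sigma(K)+\sum_{k<K}\nu(k).$$

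Finally, Lemma 1, $c_n\le b_n$ and $Z_n\ge0$ give
$$\delta_n(k)=\max_{j\le k}\sum_{j\le l<k}\big(\rho_nA_n(l)-b_n(l)\big)\le2+\max_{j\le k}\big(Z_n(k)-Z_n(j)\big)\le2+Z_n(k).$$
Since $\chi V\ge B\ge2$, Lemma 6 gives (c). ∎

### D. Proof of Theorem 2

A *steady* client is always present and has $Q(\tau)=\min(\tau,1)$. A *switching* client has $Q(\tau)=2\min(\tau,1)$. Its arrivals form a stationary symmetric two-state chain with correlation $e^{-j/t}$ at lag $j$. All thresholds are $1$. Assumptions (A1) and (A3) hold with $L=1$. Below, $c_1,c_2,\dots$ are absolute positive constants.

**Lemma 7 (fluctuations).** *Among $n_1$ switching clients, let $Y(k)$ be the number present minus $n_1/2$, and let $v=n_1/4$. Let $\psi$ be odd and $1$-Lipschitz, with $E[Y\psi(Y)]\ge v/24$. For every integer $\ell\ge t$,*
$$E\Big|\sum_{k<\ell}\psi(Y(k))\Big|\ge c_1\sqrt{n_1t\ell}.$$

*Proof.* Put $I=\sum_{k<\ell}\psi(Y(k))$, $J=\sum_{k<\ell}Y(k)$ and $a=\sum_{k,l<\ell}e^{-|k-l|/t}\ge t\ell/e$. The chains are reversible, so $E[Y(l)\mid A(k)]=e^{-|k-l|/t}Y(k)$. Hence $E[IJ]\ge av/24$.

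Expand the centered variable $\psi(Y)$ in products of the signs $2A_n-1$. Each nonconstant product has correlation at most $e^{-j/t}$ at lag $j$, and distinct products are uncorrelated. Since $E\psi(Y)^2\le v$, we get $EI^2\le av$.

For one client and $k_1\le\dots\le k_4$, the product of the four signs has mean $e^{-(k_2-k_1+k_4-k_3)/t}$. So the sum of that client's signs has variance $a$ and fourth moment at most $3a^2$. By independence, $EJ^4\le3(av)^2$. Hölder's inequality gives
$$av/24\le(E|I|)^{1/2}(EI^2)^{1/4}(EJ^4)^{1/4}.$$
Therefore $E|I|\ge\sqrt{av}/(24^2\sqrt3)$. ∎

We give one system for each term of the bound. Choosing the system with the larger term proves the theorem. In the policies described below, ties between identical clients are broken uniformly at random.

**The client term.** Take $\zeta=2RT$, so that each region is an unconstrained pool of $2T$ timeslots. A region has $n_0=\lceil2\sqrt T\rceil\le T$ steady clients with $q=\frac12$, and $n_1=4T-n_0$ switching clients with $q=\frac1{16}$. Serving the steady clients first delivers at least twice every required rate. So (A2) holds with $\kappa=\frac12$.

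Serving the switching clients first maximizes $U$ in every period. The number of steady clients served in a region is then
$$G=n_0/2-\psi(Y),$$
where $\psi$ clips its argument to $[-n_0/2,n_0/2]$. By symmetry $EG=n_0/2$. So this policy satisfies (1)–(3), and its mean QoE is $U^{\rm opt}$. Since $n_0/2\ge\sqrt v$, the Paley–Zygmund inequality gives
$$E[Y\psi(Y)]\ge\tfrac v2\,P(Y^2\ge v/2)\ge v/24 .$$

Now consider any policy. Each steady client served beyond $G$ displaces a switching client and loses one unit of QoE. During periods $k,\dots,k+\ell-1$, the steady clients of a region receive at least $n_0\ell/2-\sum_{\rm steady}\delta_n(k+\ell)$ deliveries. The region's loss in this window, relative to the per-period maximum, is therefore at least
$$\Big(\sum_{k\le l<k+\ell}\psi(Y(l))\Big)^+-\sum_{\rm steady}\delta_n(k+\ell).$$
The sum in brackets has mean zero, so the mean of its positive part is half its mean absolute value. Take expectations, use Lemma 7, and average over $k$. The lower limit of the region's mean loss per period is at least
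$$\big(c_2\sqrt{Tt\ell}-3\sqrt T\,V\big)/\ell .$$
Choose $\ell=\lceil c_3V^2/t\rceil$ with $c_3$ large. Then $\ell\ge t$, because $V\ge t$, and the loss is at least $c_4t\sqrt T/V$. Summing over regions gives $c_4t\Gamma/(2V)$.

**The sharing term.** Take $\zeta=0$. In each region, operator 1 has $2T$ switching clients with $q=\frac18$, and operator 2 has $2T$ steady clients with $q=\frac14$. Without sharing, the operators can deliver twice these rates. So (A2) holds with $\kappa=\frac12$.

In region $r$, operator 1 has $T+Y_r$ present clients and $T+F_r$ timeslots. Hence
$$U_r\le2\min(T+Y_r,\,T+F_r)+T-F_r=3T+Y_r-|F_r-Y_r| .$$
The choice $F_r=Y_r$ attains $3T+Y_r$ and satisfies (1)–(3). So $U^{\rm opt}=3RT$.

Put $Y=\sum_rY_r$. The loss of any policy in periods $k,\dots,k+\ell-1$, relative to the per-period maximum, is at least
$$\Big|\sum_{k\le l<k+\ell}Y(l)\Big|-|\sigma(k)|-|\sigma(k+\ell)| .$$
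Apply Lemma 7 with $n_1=N/2$ and $\psi(y)=y$, and average over $k$. The lower limit of the mean loss per period is at least $(c_5\sqrt{Nt\ell}-2W)/\ell$. Choose $\ell=\lceil c_6W^2/(Nt)\rceil$ with $c_6$ large. Then $\ell\ge t$, because $W\ge t\sqrt N$, and the loss is at least $c_7tN/W$. ∎

### E. Proof of Proposition 1

Take $\zeta=2RT$, so that the sharing debts of [1] stay at zero. All clients are always present and have $\theta_n=1$ and $q_n=\frac12$. In each region, $T$ *basic* clients have $Q(\tau)=\min(\tau,1)$. The other $T$ clients gain $4$ from a first timeslot and nothing after a second. The second timeslot is worth $v_-=2+\frac1{8V}$ to half of them and $v_+=2+\frac3{8V}$ to the other half. All $2T$ clients can be served in every period, so (A2) holds with $\kappa=\frac12$.

In the objective of [1], a basic client's timeslot is worth $V+\delta_n$. Second timeslots are worth $2V+\frac18$ or $2V+\frac38$, and the first timeslots of the other clients are worth $4V$. No basic client is served while its debt is at most $V$. The basic debts therefore rise together, in steps of $\frac12$, to $V+\frac12$. All basic clients are then served at once, and their debts return to $V$. This two-period cycle repeats forever.

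The $T$ first timeslots of value $4$ are always allotted. The other $T$ timeslots of a region earn on average $\frac T2+\frac T4(v_++v_-)$ per period. A feasible alternative serves the two halves of the basic clients in turn and always allots the timeslots worth $v_+$. It earns $\frac T2+\frac T2v_+$. The difference is $T/(16V)$ per region, which is $N/(32V)$ in total. ∎
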